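# A COUNTING PROOF OF CONVERGENCE FOR MIDPOINT BISECTION IN OPTIMIZING OVER THE EFFICIENT SET

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Muu proposed a branch-and-bound method, with two subdivision rules, for a penalized form of the problem of maximizing a concave function over the efficient set of a linear multiobjective program on a polytope. We prove its convergence theorem by counting. The initial set is covered by finitely many small pieces, and as long as the gap between the bounds is large, each half of a divided set meets fewer pieces than the set itself. This gives the whole theorem, with an iteration bound, for the Euclidean rule. For the subgradient rule as printed, we show that the convergence assertion is false. The same count proves it when the cut is moved to the midpoint and the subgradients are kept bounded.

*Mathematics Subject Classification.* 90C29, 90C26.

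*Key words and phrases.* Efficient set, branch-and-bound, adaptive bisection, finite covering.

## 1. INTRODUCTION

Let $X\subset R^n$ be a nonempty polytope and let the rows of a $(p\times n)$-matrix $C$ be linear criteria. A point $x\in X$ is *efficient* if no $y\in X$ satisfies $Cy\ge Cx$ and $Cy\ne Cx$. Write $E(C,X)$ for the set of these points. The problem

$$\max\{f(x):x\in E(C,X)\}\tag{1.1}$$

goes back to Philip [7]. Its feasible set is usually nonconvex.

In [5] Muu used a function studied by Benson [1] and Fülöp [2] as a penalty for inefficiency. For concave $f$ he treated the penalized problem by branch-and-bound, with adaptive bisections of the kind developed by Muu and Oettli [6] and Muu [4]. Such bisections need not shrink the partition sets to points, so convergence requires an argument of its own.

The argument in [5] extracts an infinite nested sequence of partition sets. It passes to a subsequence along which the same side of the cut is always kept and the bisection points and normals converge. The two sides are examined separately to find a common cluster point of the bisection points, and a last passage to the limit identifies the bounds. The other proofs known to us for adaptive bisection, such as the one for rectangles in Tuy [9], also rest on a nested sequence and a common cluster point.

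In this paper all these steps are replaced by one count, Lemma 3.1, which yields convergence of the bounds without extracting a nested sequence or a subsequence. It also bounds the number of iterations. The only result from optimization that we use is linear programming duality.

The underlying principle, that a bounded set has room for only finitely many deep cuts, is classical for cutting plane methods; see Kelley [3]. Recently Rashwan [8] used disjoint boxes to prove convergence of polyblock algorithms, and counted the nodes of a tree to bound their iterations. Here the principle is applied to both halves of an adaptive bisection at once, by means of one fixed covering.

One part of the theorem of [5] has to be corrected. Under its subgradient rule (Rule 2) the upper bound never decreases, and the method can stay at a nonoptimal point forever. We therefore prove the theorem for the Euclidean rule (Rule 1), which is unchanged, and for a subgradient rule that cuts through the midpoint with bounded normals. Section 2 sets up the problem, Section 3 contains the proof, and Section 4 gives the counterexample.

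## 2. THE LINEARLY CONSTRAINED PROBLEM IN REDUCED VARIABLES

Let $d=\operatorname{rank}C$. Choose coordinates $x=(u,v)\in R^d\times R^{n-d}$ in which the kernel of $C$ is $\{u=0\}$, so that $Cx=Du$ for some matrix $D$. Write $X=\{x:Ax+b\le0\}$, and let $P(X)$ be its projection on the $u$-space. With $e=(1,\dots,1)^T$, put

$$U:=\{u: Cy\ge Du\ \text{ for some } y\in X\}\supset P(X),$$

$$s(u):=\max\{e^T(Cy-Du): Cy\ge Du,\ y\in X\}\qquad(u\in U).$$

Thus $s\ge0$, and $(u,v)\in X$ is efficient exactly when $s(u)=0$. For a fixed $N>0$ the problem to be solved, numbered (3.3) in [5], is

$$f^*:=\max\{F(u,v):=f(u,v)-Ns(u):\ (u,v)\in X\}.\tag{2.1}$$

Conditions for its equivalence with (1.1) are given in [5]. They are not needed here, because the convergence theorem concerns (2.1). We assume only that $f$ is continuous on $X$, which includes the concave functions on $R^n$ considered in [5].

The next fact is well known. We prove it for completeness.

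**Lemma 2.1.** *On $U$ the function $s$ is the minimum of finitely many affine functions $\langle a^i,u\rangle+\gamma_i$.*

*Proof.* For $u\in U$ the program defining $s(u)$ is feasible and bounded. By duality,

$$s(u)=\min\{-(e+\lambda)^TDu-\mu^Tb:\ A^T\mu=C^T(e+\lambda),\ \lambda\ge0,\ \mu\ge0\}.$$

The feasible polyhedron does not depend on $u$ and contains no line, so the minimum may be taken over its finitely many vertices. $\square$

Fix $L>0$ with $L\ge\max_i\|a^i\|$, the norm being Euclidean. For $w\in U$ the subgradients of the concave function $s$ form the set

$$\partial s(w):=\{l:\ s(u)-s(w)\le\langle l,u-w\rangle\ \text{ for all }u\in U\}.$$

It contains the slope $a^i$ of any affine function attaining the minimum at $w$. Hence

$$|s(u)-s(w)|\le L\|u-w\|\qquad(u,w\in U).\tag{2.2}$$

In particular $F$ is continuous on $X$.

## 3. CONVERGENCE OF THE BRANCH-AND-BOUND METHOD

Let $S_0$ be any polytope with $P(X)\subset S_0\subset U$. The first phase of the method in [5] serves only to supply such a polytope, and its construction plays no role below. For a polytope $S\subset S_0$ consider the relaxed problem

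$$\alpha(S):=\max\{f(u,v)-Ns(w):\ (u,v)\in X,\ u\in S,\ w\in S\},\tag{$R(S)$}$$

with $\alpha(S)=-\infty$ if it is infeasible. Taking $w=u$ shows that $\alpha(S)\ge F(u,v)$ whenever $(u,v)\in X$ and $u\in S$. Also $\alpha(S')\le\alpha(S)$ for $S'\subset S$.

If $R(S)$ is feasible, choose an optimal solution $(u^S,v^S,w^S)$. Put $x^S=(u^S,v^S)$ and define the *gap* of $S$ by

$$g(S):=\alpha(S)-F(x^S)=N\big(s(u^S)-s(w^S)\big).$$

A set with $g(S)>0$ is divided into its intersections $S^-$, $S^+$ with the two closed half-spaces bounded by

$$H:=\{z:\ \langle l,\,z-(u^S+w^S)/2\rangle=0\}.$$

At each division either of the following normals may be used.

**Rule 1** (Euclidean). $l=u^S-w^S$.

**Rule 2′** (subgradient, corrected). $l\in\partial s(w^S)$ with $\|l\|\le L$.

Rule 1 gives the same two sets as Rule 1 of [5]. A normal for Rule 2′ is supplied by an optimal vertex of the dual program in Lemma 2.1. Any other bounded choice of subgradients is covered by enlarging $L$.

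Under both rules $\langle l,u^S-w^S\rangle/\|l\|\ge (s(u^S)-s(w^S))/L$. For Rule 1 this is (2.2), and for Rule 2′ it follows from the definition of $\partial s$. Therefore

$$u^S\text{ and }w^S\text{ lie on opposite sides of }H,\text{ at distance at least }\frac{g(S)}{2NL}\text{ from it.}\tag{3.1}$$

**Lemma 3.1.** *Let $\delta>0$, and cover $S_0$ by $m$ sets of diameter at most $\delta/(2NL)$. A process of successive divisions by Rule 1 or 2′ which starts from $S_0$ and divides only sets with $g(S)>\delta$ makes fewer than $2^m$ divisions.*

*Proof.* Call the $m$ sets *pieces*. When $S$ is divided, take a piece containing $u^S$ and a piece containing $w^S$. Both meet $S$, and by (3.1) they lie strictly on opposite sides of $H$. So each of $S^-$, $S^+$ meets fewer pieces than $S$ does.

Consequently a set at depth $j$ in the tree of divisions meets at most $m-j$ pieces. A divided set is nonempty, so its depth is less than $m$. There are at most $1+2+\dots+2^{m-1}<2^m$ such sets. $\square$

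We now recall the algorithm of [5]. Given $\varepsilon\ge0$, call $x\in X$ *$\varepsilon$-optimal* if $f^*-F(x)\le\varepsilon(|F(x)|+1)$. At the start of iteration $k$, let $x^k$ be a point with the largest value of $F$ among the points $x^S$ computed so far. Let $\alpha_k$ be the largest value of $\alpha(S)$ over the sets generated and not yet divided, including those deleted in Step 5. Put

$$\beta_k:=F(x^k),\qquad \tau_k:=\beta_k+\varepsilon(|\beta_k|+1).$$

**ALGORITHM**

*Step 0.* Solve $R(S_0)$ and put $\Delta_0=\{S_0\}$.

*Iteration* $k=0,1,\dots$

*Step 1.* If $\alpha_k\le\tau_k$, terminate.

*Step 2.* Select $S_k\in\Delta_k$ with the largest value of $\alpha$.

*Step 3.* Divide $S_k$ into $S_k^-$ and $S_k^+$ by Rule 1 or Rule 2′.

*Step 4.* Solve the relaxed problems of the two new sets.

*Step 5.* Replace $S_k$ in $\Delta_k$ by the two new sets, and delete every member with $\alpha(S)\le\tau_{k+1}$. The remaining sets form $\Delta_{k+1}$.

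*Remark.* In [5] $\alpha_k$ and $\beta_k$ are described as the current best bounds, and the definitions above make their updating explicit. For $\varepsilon\le1$ the numbers $\tau_k$ are nondecreasing, so a deleted set satisfies $\alpha(S)\le\tau_k$ from then on. Hence $\Delta_k\neq\emptyset$ whenever Step 2 is reached, and computing $\alpha_k$ over $\Delta_k$ alone gives the same run. To make the algorithm well defined for $\varepsilon>1$ too, we let Step 2 take an undivided set with the largest bound should $\Delta_k$ be empty.

By Steps 1 and 5, every selected set has $\alpha(S_k)>\tau_k$. Since $F(x^{S_k})\le\beta_k$, it follows that

$$g(S_k)\ge\alpha(S_k)-\beta_k>\varepsilon.\tag{3.2}$$

In particular Step 3 can always be carried out.

**Convergence Theorem.** *Let $X$ be a nonempty polytope, $f$ continuous on $X$, $N>0$ and $\varepsilon\ge0$. Let each division follow Rule 1 or Rule 2′.*

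(i) *On termination at iteration $k$, the point $x^k$ is $\varepsilon$-optimal for* (2.1).

(ii) *In an infinite run, $\alpha_k\searrow f^*$ and $\beta_k\nearrow f^*$, and every cluster point of $\{x^k\}$ solves* (2.1) *globally.*

*Proof.* The undivided sets cover $S_0\supset P(X)$, so

$$\beta_k\le f^*\le\alpha_k.$$

On termination this gives $f^*\le\tau_k$, which is (i).

In an infinite run, Lemma 3.1 gives $\inf_k g(S_k)=0$, so $\varepsilon=0$ by (3.2). Every set deleted before iteration $k$ then has $\alpha(S)\le\beta_k<\alpha(S_k)$. Hence $\alpha_k=\alpha(S_k)$, and (3.2) yields

$$\alpha_k-\beta_k\le g(S_k).$$

As $\alpha_k$ is nonincreasing and $\beta_k$ is nondecreasing, both tend to $f^*$. Finally, $X$ is closed, $F$ is continuous and $F(x^k)=\beta_k$. So every cluster point $x$ of $\{x^k\}$ lies in $X$ and has $F(x)=f^*$. $\square$

**Corollary.** *Under the same assumptions let $\varepsilon>0$, and cover $S_0$ by $m$ sets of diameter at most $\varepsilon/(2NL)$. Then the algorithm terminates at an iteration $k<2^m$.*

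*Proof.* By (3.2), Lemma 3.1 applies with $\delta=\varepsilon$. $\square$

## 4. THE SUBGRADIENT RULE IN ITS ORIGINAL FORM

Rule 2 of [5], given by formulas (3.8) and (3.9) there, takes $l\in\partial s(w^S)$ and cuts along the hyperplane $\langle l,z-w^S\rangle=0$. Assertion (i) holds for this rule too, since its proof uses only that the two halves cover $S$.

Assertion (ii) does not. Both closed halves contain $w^S$, so the half containing $u^S$ has the same bound as $S$. Thus $\alpha_k=\alpha_0$ throughout a run using this rule, whatever normals are chosen. Any repair must therefore move the hyperplane off $w^S$. In the following example all three conclusions of (ii) fail.

**Example.** Let $n=p=2$ and let $C$ be the identity matrix, so that $x=u$. Take

$$X=S_0=\{u\ge0:\ u_1+u_2\le1\},\qquad f(u)=-2u_1-u_2,\qquad N=3.$$

On $U$ we have $u_1\le1$ and $s(u)=1-u_1-u_2$. So $F(u)=u_1+2u_2-3$, and $f^*=-1$ is attained only at $(0,1)$. This point is also the unique solution of (1.1).

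The problem $R(S_0)$ has value $0$ and is solved by $u^{S_0}=(0,0)$, $w^{S_0}=(1,0)$. The vector $l=(-2,-1)$ belongs to $\partial s(w^{S_0})$, because

$$\langle l,u-w^{S_0}\rangle=s(u)+(1-u_1)\ge s(u)-s(w^{S_0})\qquad(u\in U).$$

On $S_0$ the left side is nonnegative and vanishes only at $(1,0)$. Rule 2 therefore divides $S_0$ into $\{(1,0)\}$, which is deleted, and $S_0$ itself. Repeating the same choices gives $\alpha_0=0$, $\beta_0=-3$ and

$$\alpha_k=0,\qquad\beta_k=-2,\qquad x^k=(1,0)\qquad(k\ge1).$$

For $0\le\varepsilon<2/3$ the test in Step 1 is never met. Neither bound tends to $f^*$, and the limit of $x^k$ is not optimal. The example also shows that Lemma 3.4 of [5] and the finite termination corollary of [5] fail for Rule 2 as printed.
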